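\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,bm}
\newtheorem*{remark}{Remark}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\Bt}{\mathcal{B}}

\begin{document}
\title{Why Does Vertical Logistic Regression Leak a Single Feature? \\ A Short Proof in Two Epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the feature recovery theorem of Hu et al.\ for vertical logistic regression. Suppose that the batch size $s$ is at most the number of features of the label party, and that the other party holds one feature. The theorem says that the label party learns this feature up to sign within $\max\{\lfloor\log_2 m\rfloor+1,2\}$ epochs, with probability $1-\mathcal O(m^{1-s})$, where $m$ is the number of batches per epoch. The original proof follows a random merging process until all samples are linked. We give a short proof that needs no such process. A wrong solution would express $m+1$ consecutive weights in terms of only $m$ parameters, and this has probability zero. The argument also proves more: two epochs suffice, with failure probability at most $2m^{1-s}$.
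\end{abstract}

\keywords{Vertical logistic regression, federated learning, feature recovery, identifiability}
\maketitle

\section{Introduction}

Organizations often hold different attributes of the same individuals and are not allowed to pool them. Vertical federated learning lets them train a joint model while the raw data stay in place. A standard instance is vertical logistic regression (VLR) \cite{hardy}. Party $A$ owns the labels and some features, Party $B$ owns the remaining features, and a cryptographic protocol hands each party its own part of the gradient. Even if the protocol is flawless, these gradients may reveal private data.

Hu, Cai, Shan, Tang, Cai, Song, Li and Song \cite{hu} analyzed this leakage. Their leading result concerns features. Let $s$ be the batch size, $m$ the number of batches per epoch, and $d_A,d_B$ the numbers of features of the two parties.

\begin{quote}
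\textbf{Feature recovery} \cite[Theorem 3.5]{hu}. If $s\le d_A$ and $d_B=1$, then with probability $1-\mathcal O(m^{1-s})$, the first $\max\{\lfloor\log_2m\rfloor+1,2\}$ epochs reveal $B$'s feature to $A$, up to sign.
\end{quote}

Their proof begins by solving a linear system for the products of $B$'s weight with $B$'s feature values. It then forms ratios of feature values inside each batch. The main technical step merges these local ratios into global ones, by showing that each reshuffling is likely to halve the number of unrelated groups. Finally, a telescoping sum fixes the scale.

We keep only the linear system. Any second explanation of $A$'s observations rescales $B$'s weight at iteration $t$ by some factor $\lambda_t$. Unless these factors reach $\pm1$, they dictate the ratios of consecutive true weights. The second epoch reuses old samples, so it brings new weights but no new factors. The weights then outnumber the parameters available to describe them.

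Our contributions are the following.
\begin{itemize}
\item We prove the feature recovery theorem from one identity and this count. There is no merging process and no connectivity estimate. From the random shuffle we need only that two specified batches are not repeats of earlier ones.
\item The same proof lowers the number of epochs to two, which is optimal. It covers every initialization, including zero.
\end{itemize}
The label attack, active attack and defense in \cite{hu} are separate results, which we do not revisit.

Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:main} contains the whole proof, and Section~\ref{sec:concl} concludes. The proof does not use the appendices. Appendix~\ref{app:any} extends it to arbitrary batch schedules, and Appendix~\ref{app:comp} discusses computation.

\subsection{Related Works}

\paragraph{Feature Leakage in VLR.}
Weng et al.~\cite{weng} recover features with the help of a corrupted coordinator. Li et al.~\cite{li} solve the linear system mentioned above, and obtain quadratic equations from two adjacent iterations on the same batch. The first step of our proof is taken from \cite{li,hu}. For $d_B\ge2$, an orthogonal symmetry prevents exact recovery \cite{hu,ye}. For $d_B=1$, the same symmetry is the unavoidable sign.

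We know of no earlier proof of the feature recovery theorem other than that of \cite{hu}, and that proof needs two repairs. First, the proof of its Lemma~3.4 bounds by $m^{-s}$ the probability that a union of $k$ batches remains a union of batches after reshuffling. The count omits a factor $\binom mk$; for $m=s=2$ and $k=1$, the probability is $1/3$. Second, its denominators are not shown to be nonzero, and some of them vanish under zero initialization. We use no lemma of \cite{hu}.

\paragraph{Uniqueness by Counting Dimensions.}
Showing that the ambiguous instances of an inverse problem form a set of low dimension is a standard method in phase retrieval \cite{bce,conca}. We borrow this principle. What is new here is the identity~\eqref{eq:key}, which makes the count immediate for VLR.

\section{Preliminaries}\label{sec:prelim}

\subsection{(Vertical) Logistic Regression}

We work in the model of \cite{hu} with $d_B=1$. There are $n=ms$ samples. Sample $i$ has a label $y_i\in\{-1,1\}$ and features $\bm x_i=(\bm x_i^A,z_i)$, where $\bm x_i^A\in\mathbb R^{d_A}$ belongs to $A$ and $z_i\in\mathbb R$ belongs to $B$. Write $\bm z=(z_1,\dots,z_n)$.

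\paragraph{Mini-batch Gradient Descent.}
Each epoch shuffles $[n]$ uniformly and independently, and cuts it into $m$ batches of size $s$. We call the resulting sequence $\Bt_1,\Bt_2,\dots$ the \emph{schedule}. With the first-order approximation of the sigmoid and fixed learning rates $\eta_t>0$, the update is
\[
\bm\theta_t=\bm\theta_{t-1}-\frac{\eta_t}{4s}\sum_{i\in\Bt_t}f_{i,t}\bm x_i,
\qquad f_{i,t}=\bm\theta_{t-1}^\top\bm x_i-2y_i .
\]
Split $\bm\theta_{t-1}=(\bm\theta^A_{t-1},w_t)$, so that $w_t$ is the weight used by $B$ in iteration $t$. Then
\begin{align}
f_{i,t}&=(\bm\theta^A_{t-1})^\top\bm x_i^A+w_tz_i-2y_i, \label{eq:f}\\
\Delta_t:=w_{t+1}-w_t&=-\frac{\eta_t}{4s}\sum_{i\in\Bt_t}f_{i,t}z_i . \label{eq:update}
\end{align}

\paragraph{Data Assumption.}
The features $(\bm x_1,\dots,\bm x_n)$ have a joint density. The initialization $\bm\theta_0$ is deterministic or independent of the data and the schedule, and we condition on it. There are finitely many label vectors and schedules of a given length, so we may fix both when showing that an event has probability zero. The norm bound on $\bm x_i$ assumed in \cite{hu} is not needed.

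\subsection{Threat Model}

Party $A$ is honest but curious. It knows its own features, the labels, $\bm\theta_0^A$, the schedule and the learning rates. In iteration $t$ it receives
\begin{equation}\label{eq:grad}
\nabla_t^A=\frac1{4s}\sum_{i\in\Bt_t}f_{i,t}\bm x_i^A .
\end{equation}

\paragraph{Adversary's Objective.}
Call $(w_1',\bm z')\in\mathbb R\times\mathbb R^n$ a \emph{candidate} if, substituted for $B$'s input $(w_1,\bm z)$, it produces the same gradients $\nabla^A_1,\dots,\nabla^A_{2m}$. The candidates are the solutions of polynomial equations known to $A$, and the true input is one of them. So $A$ learns $\bm z$ up to sign in two epochs if every candidate has $\bm z'=\pm\bm z$.

\section{Privacy Analysis for Party $B$}\label{sec:main}

We use two textbook facts.
\begin{itemize}
\item[(F1)] The zero set of a nonzero real polynomial has Lebesgue measure zero.
\item[(F2)] Any $m+1$ real rational functions $R_0,\dots,R_m$ of $m$ variables satisfy $P(R_0,\dots,R_m)=0$ for some nonzero real polynomial $P$ \cite[Ch.~VIII, \S1]{lang}.\footnote{Write $R_j=p_j/q$. The $(N+1)^{m+1}$ products $\prod_j p_j^{k_j}q^{N-k_j}$ with $0\le k_j\le N$ have degree $\mathcal O(N)$, so they lie in a space of dimension $\mathcal O(N^m)$. For large $N$ they are linearly dependent. Divide the dependence by $q^{(m+1)N}$.}
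\end{itemize}

We first observe that the true weights obey no polynomial relation.

\begin{lemma}\label{lem:free}
Almost surely, $w_t\neq0$ for all $t\ge2$. If moreover $\Bt_{m+1}\notin\{\Bt_1,\dots,\Bt_m\}$ and $P$ is a fixed nonzero polynomial, then $P(w_2,\dots,w_{m+2})\ne0$ almost surely.
\end{lemma}

\begin{proof}
These quantities are polynomials in the features. By (F1), it is enough to show that they are not identically zero. The constant term of $f_{i,t}$ is $-2y_i$, so \eqref{eq:update} gives
\[
\Delta_t=L_t+(\text{terms of degree}\ge2),\qquad
L_t=\frac{\eta_t}{2s}\sum_{i\in\Bt_t}y_iz_i .
\]
For $t\ge2$, the linear part of $w_t$ is $L_1+\dots+L_{t-1}$, which is nonzero because the learning rates are positive.

The forms $L_1,\dots,L_m$ have disjoint supports, and by hypothesis the support of $L_{m+1}$ is not a union of these. Hence $L_1,\dots,L_{m+1}$ are linearly independent. Rewrite $P$ in the variables $\Delta_1,\dots,\Delta_{m+1}$, which is an invertible affine change, and let $P_0$ be its lowest nonzero homogeneous part. In terms of the features, $P$ equals $P_0(L_1,\dots,L_{m+1})\neq0$ plus terms of higher degree.
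\end{proof}

A wrong candidate would force exactly such a relation. This gives the following theorem, which contains \cite[Theorem 3.5]{hu}.

\begin{theorem}\label{thm:main}
Let $s\le d_A$ and $d_B=1$. With probability at least $1-2m^{1-s}$, Party $A$ learns $\bm z$ up to sign in two epochs.
\end{theorem}

\begin{proof}
The bound is trivial for $m=1$, so let $m\ge2$. Given the first epoch, each later batch is a uniform $s$-subset of $[n]$. Since $\binom ns\ge m^s$, the condition
\begin{equation}\label{eq:good}
\Bt_{m+1}\notin\{\Bt_1,\dots,\Bt_m\}\quad\text{and}\quad\Bt_{m+2}\ne\Bt_1
\end{equation}
fails with probability at most $(m+1)/\binom ns\le2m^{1-s}$. Fix a schedule satisfying it, and choose $a,b\in\{2,\dots,m\}$ such that $\Bt_a$ meets $\Bt_{m+1}$ and $\Bt_b$ meets $\Bt_{m+2}$.

Almost surely, all $z_i$ and all $w_t$ with $t\ge2$ are nonzero. By (F1) applied to an $s\times s$ minor, the vectors $\bm x^A_i$ in each batch are also almost surely linearly independent.

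\paragraph{The identity.}
Take any candidate, and mark the quantities in its run by primes. The two runs have the same gradients $\nabla^A_t$, hence the same $\bm\theta^A_t$. By \eqref{eq:grad} and linear independence, and then by \eqref{eq:f},
\begin{equation}\label{eq:same}
f'_{i,t}=f_{i,t},\qquad w_t'z_i'=w_tz_i\qquad(i\in\Bt_t,\ t\le2m).
\end{equation}
For $2\le t\le 2m$ put $\lambda_t=w'_t/w_t$. Then
\begin{equation}\label{eq:scale}
\lambda_tz_i'=z_i\qquad(i\in\Bt_t).
\end{equation}
So batches that share a sample have the same factor. In particular, $\lambda_{m+1}=\lambda_a$ and $\lambda_{m+2}=\lambda_b$. Substituting \eqref{eq:scale} into \eqref{eq:update} gives $\lambda_t(w'_{t+1}-w'_t)=w_{t+1}-w_t$, that is,
\begin{equation}\label{eq:key}
(\lambda_t\lambda_{t+1}-1)\,w_{t+1}=(\lambda_t^2-1)\,w_t\qquad(2\le t<2m).
\end{equation}

\paragraph{Case 1: $\lambda_t=\pm1$ for some $t\in\{2,\dots,m+1\}$.}
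Then \eqref{eq:key} gives $\lambda_t=\lambda_{t+1}=\dots=\lambda_{2m}$. The second epoch contains every sample, so $\bm z'=\pm\bm z$ by \eqref{eq:scale}.

\paragraph{Case 2: there is no such $t$.}
Then both sides of \eqref{eq:key} are nonzero for $2\le t\le m+1$, and therefore
\begin{equation}\label{eq:param}
w_k=w_2\prod_{t=2}^{k-1}\frac{\lambda_t^2-1}{\lambda_t\lambda_{t+1}-1}\qquad(2\le k\le m+2).
\end{equation}
As $\lambda_{m+1}=\lambda_a$ and $\lambda_{m+2}=\lambda_b$, the right-hand sides are $m+1$ rational functions of the $m$ variables $w_2,\lambda_2,\dots,\lambda_m$. By (F2), $P(w_2,\dots,w_{m+2})=0$ for a nonzero polynomial $P$ that depends only on $m,a,b$, and not on the candidate. By Lemma~\ref{lem:free}, almost surely no candidate falls into this case.
\end{proof}

\begin{remark}
One epoch is not enough. For $\mu$ close to $1$, put $w_1'=\mu w_1$ and $z_i'=z_i/\mu$ on $\Bt_1$. Then, for $t=2,\dots,m$ in turn, put $z_i'=w_tz_i/w_t'$ on $\Bt_t$; here $w_t'\ne0$ by continuity. This input produces the same first $m$ gradients as the true one.
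\end{remark}

\section{Conclusion}\label{sec:concl}

The feature recovery theorem of Hu et al.\ follows from the identity~\eqref{eq:key} and a count of parameters. The leak does not depend on linking all samples through repeated shuffling: it is present once every sample has been used twice. Like the original theorem, ours concerns exact gradients, and it makes no claim about stability under noise or rounding.

\begin{thebibliography}{9}

\bibitem{bce} R. Balan, P. Casazza, and D. Edidin. On signal reconstruction without phase. \emph{Applied and Computational Harmonic Analysis} 20 (2006), 345--356.

\bibitem{conca} A. Conca, D. Edidin, M. Hering, and C. Vinzant. An algebraic characterization of injectivity in phase retrieval. arXiv:1312.0158, 2013.

\bibitem{er} P. Erd\H{o}s and A. R\'enyi. On random graphs I. \emph{Publicationes Mathematicae Debrecen} 6 (1959), 290--297.

\bibitem{hardy} S. Hardy et al. Private federated learning on vertically partitioned data via entity resolution and additively homomorphic encryption. arXiv:1711.10677, 2017.

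\bibitem{hu} Y. Hu, T. Cai, J. Shan, S. Tang, C. Cai, E. Song, B. Li, and D. Song. Is vertical logistic regression privacy-preserving? A comprehensive privacy analysis and beyond. arXiv:2207.09087, 2022.

\bibitem{lang} S. Lang. \emph{Algebra}, revised third edition. Springer, 2002.

\bibitem{li} Y. Li, Y. Bao, L. Xiang, J. Liu, C. Chen, L. Wang, and X. Wang. Privacy threats analysis to secure federated learning. arXiv:2106.13076, 2021.

\bibitem{weng} H. Weng, J. Zhang, X. Ma, F. Xue, T. Wei, S. Ji, and Z. Zong. Practical privacy attacks on vertical federated learning. arXiv:2011.09290, 2020.

\bibitem{ye} P. Ye, Z. Jiang, W. Wang, B. Li, and B. Li. Feature reconstruction attacks and countermeasures of DNN training in vertical federated learning. arXiv:2210.06771, 2022.

\end{thebibliography}

\appendix

\section{Discussion of Arbitrary Schedules}\label{app:any}

With a little more work, the failure probability disappears. The next theorem covers training in a fixed cyclic order. It also covers $m=1$ and $s=1$, where the bound in Theorem~\ref{thm:main} and the bound in \cite[Theorem 3.5]{hu} are both vacuous.

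\begin{theorem}
Let $s\le d_A$ and $d_B=1$. For every schedule in which each epoch partitions $[n]$, Party $A$ almost surely learns $\bm z$ up to sign in two epochs.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:same} holds almost surely for every schedule. If $m=1$, we subtract two iterations as in \cite{li} and get $\Delta_1'z_i'=\Delta_1z_i$ for all $i$. Multiplying by $-\eta_1f_{i,1}/(4s)$ and summing gives $(\Delta_1')^2=\Delta_1^2$. Since $L_1\ne0$, we have $\Delta_1\ne0$ almost surely, so $\bm z'=\pm\bm z$. For $m\ge2$, we remove the two uses of \eqref{eq:good}.

\paragraph{Lemma~\ref{lem:free} when $\Bt_{m+1}=\Bt_k$ with $k\le m$.}
Replace the variable $\Delta_{m+1}$ by
\[
Q=4s\Big(\frac{\Delta_k}{\eta_k}-\frac{\Delta_{m+1}}{\eta_{m+1}}\Big)
=\sum_{i\in\Bt_k}z_i\,\bm x_i^\top(\bm\theta_m-\bm\theta_{k-1}).
\]
Its lowest homogeneous part is the cubic
\[
C=\sum_{i\in\Bt_k}\sum_{t=k}^m\frac{\eta_t}{2s}\sum_{j\in\Bt_t}y_jz_i\,\bm x_i^\top\bm x_j .
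\]
The terms $z_i\|\bm x_i^A\|^2$ arise only from $j=i$, so $C$ has positive degree in $A$'s features. The independent forms $L_1,\dots,L_m$ involve only $\bm z$. Hence no nonzero polynomial vanishes identically at $(L_1,\dots,L_m,C)$, as one sees from its highest power of $C$. The proof of the lemma now applies, with $Q$ counted as having degree three in the choice of $P_0$.

\paragraph{Case 2 when $\Bt_r=\Bt_1$ with $r\in\{m+1,m+2\}$.}
Put $\lambda_1=\lambda_r$, and allow $a$ or $b$ to equal $1$. Then \eqref{eq:scale} holds for $t=1$, and \eqref{eq:same} gives $w_1'=\lambda_1w_1$. So \eqref{eq:key} also holds for $t=1$, and we use it to eliminate one variable.

If $w_1=0$, it gives $\lambda_1=1/\lambda_2$. If $w_1\ne0$, then $\lambda_1^2\ne1$, since otherwise $\lambda_2=\pm1$ and we are in Case~1. It then gives
\[
w_2=w_1\frac{\lambda_1^2-1}{\lambda_1\lambda_2-1},
\]
where $w_1$ is a fixed constant. Either way, \eqref{eq:param} again involves only $m$ variables. If a denominator becomes identically zero, Case~2 cannot occur. Otherwise (F2) applies as before.
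\end{proof}

\section{Discussion of Computation}\label{app:comp}

The feature recovery theorem makes no claim about running time, but its original proof ends in a closed formula. We describe a finite procedure for two epochs, and then show that a closed formula remains available with the original number of epochs. Let $m,s\ge2$.

From \eqref{eq:grad} and \eqref{eq:f}, Party $A$ computes $f_{i,t}$ and $g_{i,t}:=w_tz_i$ for $i\in\Bt_t$. By \eqref{eq:update}, it also knows
\begin{equation}\label{eq:c}
c_t:=-\frac{\eta_t}{4s}\sum_{i\in\Bt_t}f_{i,t}g_{i,t}=w_t(w_{t+1}-w_t).
\end{equation}
For $t\ge2$, both $g_{i,t}$ and $c_t$ are almost surely nonzero.

\paragraph{Two Epochs.}
Define $R_2(u)=u$ and $R_{t+1}=R_t+c_t/R_t$. Then $w_t=R_t(w_2)$, and $R_t$ is a rational function of degree $2^{t-2}$. Under \eqref{eq:good}, pick $i\in\Bt_a\cap\Bt_{m+1}$. The weight $w_2$ solves
\[
g_{i,a}R_{m+1}(u)=g_{i,m+1}R_a(u).
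\]
The two sides have different degrees, so there are finitely many roots. Each real root $u$ that causes no division by zero proposes $z'_j=g_{j,t}/R_t(u)$ for $j\in\Bt_t$ and $m<t\le2m$, together with $w_1'=g_{j,1}/z'_j$ for one $j\in\Bt_1$. Party $A$ replays the training and keeps any proposal that reproduces its gradients. The true root passes this test, and by Theorem~\ref{thm:main} every proposal that passes has $\bm z'=\pm\bm z$. We do not claim that this search is efficient.

\paragraph{More Epochs.}
Here we follow the plan of \cite{hu}, finding ratios first and the scale afterwards. We replace the merging process by the classical union bound over cuts \cite{er}.

\begin{proposition}
After $e=\lfloor\log_2m\rfloor+1$ epochs, with probability at least $1-49m^{1-s}$, Party $A$ can compute $\pm\bm z$ with polynomially many arithmetic operations and one square root.
\end{proposition}

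\begin{proof}
Join $t,t'\in\{2,\dots,em\}$ if their batches share a sample $i$. Along such an edge, $w_t/w_{t'}=g_{i,t}/g_{i,t'}$ is known. If the graph is connected, $A$ knows every $\rho_t=w_t/w_2$, and \eqref{eq:c} gives
\[
w_2^2=\frac{c_2}{\rho_3-1},\qquad z_i=\frac{g_{i,t}}{\rho_tw_2}\quad(i\in\Bt_t,\ t\ge2).
\]

If it is disconnected, the samples of one component form a set $S$ that is a union of $k$ batches in each of epochs $2,\dots,e$, where $1\le k<m$. The set $S$ splits none of $\Bt_2,\dots,\Bt_m$. Since $s$ divides $|S|$, it does not split $\Bt_1$ either. So, given the first epoch, there are $\binom mk$ choices of $S$. Each is a union of batches in a fresh epoch with probability $\binom mk/\binom{ms}{ks}\le\binom mk^{1-s}$. The graph is therefore disconnected with probability at most
\[
\sum_{k=1}^{m-1}\binom mk^{1-(s-1)(e-1)}\le m^{2-(s-1)(e-1)} .
\]
For $m\ge8$ we have $e\ge4$, and this is at most $m^{1-s}$. For $m\le7$ we have $e\ge2$, and it is at most $49m^{1-s}$.
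\end{proof}

\end{document}
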